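# A Short Proof of the Convergence Rate of the Bin-KL Entropy Rate Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bin-KL estimator of Zhao and Lai estimates the entropy rate of a continuous Markov chain from $N$ samples. It groups the transitions into $m$ bins and applies a $k$-nearest neighbor entropy estimator in each bin. We give a short and complete proof of their mean square error bound, in their setting: a regular compact support in $\mathbb R^d$, a Lipschitz transition density bounded away from zero, fixed $k$, and bins of diameter $O(m^{-1/d})$. A single coupling handles all the dependence, by showing that the unordered data become an i.i.d. sample after $O(\sqrt{mN})$ entries, in root mean square, are replaced. The proof also improves the term $m^{-2/d}$ of the bound to $m^{-4/d}$.**

## I. Introduction

The entropy rate of a Markov chain measures how uncertain the next state is once the current one is known. On a finite alphabet, the states that follow successive visits to a given state are i.i.d., so entropy estimators for independent data can be used state by state [2]. On a continuous space no state is visited twice. Zhao and Lai [1] therefore divide the support into bins and apply the Kozachenko-Leonenko (KL) estimator [3] to the states that follow the visits to each bin. Their main theorem bounds the mean square error of this Bin-KL estimator.

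For independent samples, the KL estimator is well understood. Its bias is analyzed through the Beta distribution of the mass of a nearest neighbor ball, and its variance through the Efron-Stein inequality and Stone's observation that one point affects only boundedly many neighbors [4]–[7]. Dependent samples are harder. Young and Dunson [8] bound the bias for stationary mixing sequences by a Chen-Stein approximation, and Gao, Hou and Lin [9] bound the neighbor distances of a fixed query point. Neither result covers the Bin-KL estimator.

The argument outlined in [1] bounds the errors of the bin frequencies and of the per-bin entropy estimates separately, and must then deal with the dependence between bins. Only this outline is printed in [1], and we know of no complete proof in the literature. Our comparison is therefore with the outline.

In this paper, we avoid analyzing nearest neighbors along the chain. The estimator ignores the order of the transitions, and without their order the transitions are nearly an i.i.d. sample. It remains to show that replacing one entry changes the estimate very little, and to compute a bias for independent data. The proof needs no separate bound on bin frequencies, no covariances between the per-bin estimates, no exponential concentration inequality, and no lower bound on the mass of a bin.

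The coupling is the soft local time construction of Popov and Teixeira [10]. The closest use of it is by Černý and Teixeira [11, Theorem 3.1]. They build a finite Markov chain and an i.i.d. sequence from one Poisson process, and sandwich the range of the chain between two i.i.d. ranges with high probability. Total variation bounds for chains close to independence are given in [12]. We use the same construction, but count the unmatched points in mean square, which takes only a variance computation. Our treatment of independent samples adapts the ideas of [4]–[7] mentioned above. All three lemmas are proved in full.

## II. Preliminaries

Let $\mathbf X_1,\mathbf X_2,\ldots$ be a time homogeneous Markov chain on a compact set $S\subset\mathbb R^d$, with transition density $p(\mathbf x,\mathbf y)$ and stationary density $\pi$. The law of $\mathbf X_1$ is arbitrary. With $h(q)=-\int q\ln q$, the entropy rate is

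$$\bar h=\int_S\pi(\mathbf x)\,h(p(\mathbf x,\cdot))\,d\mathbf x. \tag{1}$$

We observe $\mathbf X_1,\ldots,\mathbf X_N$, which gives $n=N-1$ transitions.

Distances are measured in a fixed norm $\|\cdot\|$. We write $V$ for volume, $B(\mathbf y,r)$ for a closed ball, $c_d$ for the volume of the unit ball, $\psi$ for the digamma function, and $\ln^+=\max(\ln,0)$. The notation $\lesssim$ and $O(\cdot)$ hides constants that depend only on $d$, $k$, the norm, and the constants of Assumption 1 below.

We use two textbook tools.

*Mecke formula* [13, Ch. 4]. If $\Pi$ is a Poisson process with a diffuse $\sigma$-finite intensity $\nu$, and $\phi\ge0$ is measurable, then
$$\mathbb E\sum_{w\in\Pi}\phi(w,\Pi\setminus\{w\})=\int\mathbb E\,\phi(w,\Pi)\,\nu(dw).$$

*Efron-Stein inequality* [14, Ch. 3]. If a function of $n$ independent variables changes by at most $c$ when any one of them is replaced, then its variance is at most $nc^2/4$.

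## III. The Bin-KL Method

In this section, we write the estimator of [1] as a symmetric function of the transitions.

Partition $S$ into measurable bins $B_1,\ldots,B_m$, and let $j(\mathbf x)$ be the index of the bin containing $\mathbf x$. Record each transition as

$$\mathbf Z_i=(j(\mathbf X_i),\mathbf X_{i+1})\in\Sigma:=\{1,\ldots,m\}\times S,\qquad i=1,\ldots,n.$$

Let $A$ be a list of $a>k$ points of $S$, and let $\epsilon_{\mathbf y}$ be the distance from $\mathbf y\in A$ to its $k$-th nearest neighbor among the other points of $A$. For $\tau\ge0$, define

$$\hat h_\tau(A)=\psi(a)-\psi(k)+\ln c_d+\frac da\sum_{\mathbf y\in A}\ln\max(\epsilon_{\mathbf y},\tau). \tag{2}$$

If $a\le k$, no $k$-th neighbor exists and we set $\hat h_\tau(A)=0$. (In [1] this convention is stated for $a<k$, but it is needed for $a=k$ too.) The KL estimator is $\hat h_0$.

For $\mathbf z\in\Sigma^n$, let $A_j$ list the second coordinates of the entries with label $j$, and put

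$$H_\tau(\mathbf z)=\frac1N\sum_{j=1}^m|A_j|\,\hat h_\tau(A_j). \tag{3}$$

The Bin-KL estimator is $\hat{\bar h}=H_0(\mathbf Z)$. Positive values of $\tau$ are used only in the proof.

## IV. Convergence Analysis

In this section, we state the assumptions of [1] and the resulting error bound.

**Assumption 1.**

*(a) $S$ has finite volume $V_S$, finite surface area $A_S$ and finite diameter $D$.*

*(b) $p\ge f_L>0$ on $S\times S$.*

*(c) $|p(\mathbf x,\mathbf y)-p(\mathbf x',\mathbf y')|\le L(\|\mathbf x-\mathbf x'\|+\|\mathbf y-\mathbf y'\|)$ on $S\times S$.*

*(d) For some $R>0$ and $\alpha\in(0,1)$, $V(B(\mathbf y,r)\cap S)\ge\alpha c_dr^d$ whenever $\mathbf y\in S$ and $r\le R$.*

We record the consequences that will be used. Since $p(\mathbf x,\cdot)$ has average $1/V_S$, (c) gives $p\le f_U:=1/V_S+LD$. By (b), each step can be drawn uniformly from $S$ with probability $f_LV_S$, whatever the current state. Hence the $t$-step density $p_t$ satisfies Doeblin's bound

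$$\int_S|p_t(\mathbf x,\mathbf y)-\pi(\mathbf y)|\,d\mathbf y\le2\gamma^t,\qquad\gamma:=1-f_LV_S<1. \tag{4}$$

By monotonicity of the volume, (d) extends to all $r\le D$ with $\alpha'=\alpha\min(1,R/D)^d$ in place of $\alpha$.

The surface area enters only through the standard translation inequality [15, Ch. 3]

$$V(\{\mathbf y\in S:\mathbf y+\mathbf u\notin S\})\le A_S\|\mathbf u\|_2. \tag{5}$$

Indeed, such a point $\mathbf y$ lies in the region swept by $\partial S$ as it moves by $-\mathbf u$. The inequality holds whether $A_S$ denotes the $(d-1)$-dimensional Hausdorff measure of $\partial S$ or the perimeter of $S$.

**Theorem 1.** *Let Assumption 1 hold and fix $k\ge1$. For every $N\ge2$, every initial law, and every partition into $m$ bins of diameter at most $\delta$,*

$$\mathbb E[(\hat{\bar h}-\bar h)^2]\lesssim\frac mN\ln^2N+\delta^4+\left(\frac mN\right)^{2/d}. \tag{6}$$

*In particular, if $\delta\lesssim m^{-1/d}$, then*

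$$\mathbb E[(\hat{\bar h}-\bar h)^2]\lesssim\frac mN\ln^2N+m^{-2/d}+\left(\frac mN\right)^{2/d}. \tag{7}$$

*For such bins, taking $m$ of order $N^{d/(d+2)}$ if $d\le2$, and of order $N^{1/2}$ if $d>2$, gives*

$$\mathbb E[(\hat{\bar h}-\bar h)^2]\lesssim\begin{cases}N^{-2/(d+2)}\ln^2N&\text{if }d\le2,\\ N^{-1/d}&\text{if }d>2.\end{cases} \tag{8}$$

Bounds (7) and (8) are Theorem 1 of [1]. That paper asks for small bins without quantifying their size, and uses a cubic grid in its experiments. The condition $\delta\lesssim m^{-1/d}$ makes this requirement explicit, and holds for the intersections of $S$ with such a grid. Remark 1 shows that the theorem fails without some condition on the diameters.

Since $\delta^4\lesssim m^{-4/d}\le m^{-2/d}$ for these bins, (6) implies (7), and (8) follows by substitution. Substituting directly into (6) shows that fewer bins give a better bound.

**Corollary 1.** *Let Assumption 1 hold, with $k$ fixed and $\delta\lesssim m^{-1/d}$. Taking $m$ of order $N^{d/(d+4)}$ if $d\le2$, and of order $N^{1/3}$ if $d>2$, gives*

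$$\mathbb E[(\hat{\bar h}-\bar h)^2]\lesssim\begin{cases}N^{-4/(d+4)}\ln^2N&\text{if }d\le2,\\ N^{-4/(3d)}&\text{if }d>2.\end{cases}$$

Each term of (6) has a simple origin. The first is the cost of replacing about $\sqrt{mN}$ entries, each of which moves the estimate by $O(\ln N/N)$. The second is the squared loss of information caused by binning. The third is the squared bias of the KL estimator on $N/m$ independent samples.

## V. Proof of Theorem 1

In this section, we prove three lemmas and combine them to obtain (6). Let $\mu$ be the product of counting measure and volume on $\Sigma$, so that $\mu(\Sigma)=mV_S$. Define the probability densities

$$g_{\mathbf x}(j,\mathbf y)=\mathbf 1(\mathbf x\in B_j)\,p(\mathbf x,\mathbf y),\qquad g=\int_S\pi(\mathbf x)\,g_{\mathbf x}\,d\mathbf x$$

on $\Sigma$. Given $\mathbf X_1,\ldots,\mathbf X_i$, the entry $\mathbf Z_i$ has density $g_{\mathbf X_i}$. Its stationary density is $g$.

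### A. Coupling with Independent Samples

**Lemma 1.** *The chain can be constructed together with i.i.d. variables $\mathbf Z'_1,\ldots,\mathbf Z'_n$ of density $g$, so that replacing $K$ entries of $\mathbf Z'$ gives a rearrangement of $\mathbf Z$, where $\mathbb EK^2\lesssim mN$.*

*Proof.* Let $\Pi$ be a Poisson process on $\Sigma\times(0,\infty)$ with intensity $\mu(dz)\,du$, independent of $\mathbf X_1$.

*Drawing one sample* (following [10]). Given a probability density $f$ on $\Sigma$, increase $s$ from zero until the graph of $sf$ meets a point of $\Pi$. Let $\xi$ be that value of $s$, and $Z$ the $\Sigma$-coordinate of the point. Remove the point, and lower every other point $(z,u)$ to $(z,u-\xi f(z))$. Call the result $\Pi^*$.

For fixed $s$, the region under $sf$ is empty with probability $e^{-s}$. The points above it, lowered by $sf$, are independent of this event and form a copy of $\Pi$. The Mecke formula with the substitution $u=sf(z)$ therefore gives, for every measurable $\phi\ge0$,

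$$\mathbb E\,\phi(Z,\xi,\Pi^*)=\int_\Sigma\int_0^\infty f(z)\,e^{-s}\,\mathbb E\,\phi(z,s,\Pi)\,ds\,\mu(dz).$$

Thus $Z$, $\xi$ and $\Pi^*$ are independent, $Z$ has density $f$, $\xi$ is standard exponential, and $\Pi^*$ has the law of $\Pi$.

*Drawing both sequences.* Apply this step $n$ times, each time to the process left by the previous step. At step $i$ use $f=g_{\mathbf X_i}$, which produces $\mathbf Z_i$ and hence $\mathbf X_{i+1}$. We obtain the Markov chain, together with i.i.d. exponential variables $\xi_1,\ldots,\xi_n$ independent of it. The set $U$ of the $n$ points removed is the part of $\Pi$ on or under the graph of

$$G=\sum_{i=1}^n\xi_i\,g_{\mathbf X_i}.$$

Given the chain and the $\xi_i$, the rest of $\Pi$ is a Poisson process of unit rate above this graph.

Now start again from the same $\Pi$ and use $f=g$ at every step. This produces the i.i.d. sequence $\mathbf Z'$. The set $U'$ of points removed consists of the $n$ points with the smallest ratios $u/g(z)$. Since $|U|=|U'|$, we may take $K=|U'\setminus U|$.

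*Counting unmatched points.* Let $W$ be the set of points of $\Pi$ with $u\le ng(z)$. One of $U'$ and $W$ contains the other, so

$$K\le|U'\setminus W|+|W\setminus U|\le\big||W|-n\big|+|W\setminus U|.$$

Here $|W|$ is Poisson with mean $n$. Given the chain and the $\xi_i$, the count $|W\setminus U|$ is Poisson with mean $\lambda=\int\max(ng-G,0)\,d\mu\le n$. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. By the Cauchy-Schwarz inequality, $\lambda^2\le mV_S\|G-ng\|_\mu^2$. Therefore

$$\mathbb EK^2\le2n+2\,\mathbb E(\lambda+\lambda^2)\le4n+2mV_S\,\mathbb E\|G-ng\|_\mu^2. \tag{9}$$

We have $G-ng=\sum_iv_i$, where $v_i=\xi_ig_{\mathbf X_i}-g$. Since $\|g_{\mathbf x}\|_\mu^2=\int p(\mathbf x,\mathbf y)^2d\mathbf y\le f_U$ for every $\mathbf x$, we get $\mathbb E\|v_i\|_\mu^2\lesssim1$. For $t\ge1$,

$$\mathbb E[v_{i+t}\mid\mathbf X_i,\xi_i]=\int_Sg_{\mathbf y}\,\big(p_t(\mathbf X_i,\mathbf y)-\pi(\mathbf y)\big)\,d\mathbf y,$$

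and by (4) this has norm at most $2\sqrt{f_U}\,\gamma^t$. Hence $|\mathbb E\langle v_i,v_{i+t}\rangle_\mu|\lesssim\gamma^t$. Summing over $i$ and $t$ gives $\mathbb E\|G-ng\|_\mu^2\lesssim n$, and (9) finishes the proof. ∎

### B. Effect of Replacing One Sample

From now on, $\tau=N^{-3/d}$.

**Lemma 2.** *(i) Replacing one entry of $\mathbf z\in\Sigma^n$ changes $H_\tau(\mathbf z)$ by $O(\ln N/N)$.*

*(ii) $\mathbb E[(H_\tau(\mathbf Z)-H_0(\mathbf Z))^2]\lesssim1/N$, and the same holds for $\mathbf Z'$.*

*Proof.* (i) A replacement is a deletion followed by an insertion. It thus suffices to show that adding a point $\mathbf x$ to a list $A$ of size $a<n$ changes $|A|\hat h_\tau(A)$ by $O(\ln N)$. By (2), this quantity is either zero or a sum with one term per point, and each term is $O(\ln N)$. This settles the case $a\le k$.

Let $a>k$. The new point contributes $O(\ln N)$. The digamma terms of the old points change in total by $a(\psi(a+1)-\psi(a))=1$. Their neighbor distances decrease from $\epsilon_{\mathbf y}$ to $\epsilon'_{\mathbf y}$, and

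$$\sum_{\mathbf y\in A}\ln\frac{\max(\epsilon_{\mathbf y},\tau)}{\max(\epsilon'_{\mathbf y},\tau)}=\int_\tau^\infty\#\{\mathbf y\in A:\epsilon'_{\mathbf y}\le r<\epsilon_{\mathbf y}\}\,\frac{dr}r. \tag{10}$$

Every point counted at radius $r$ lies in $B(\mathbf x,r)$. Cover this ball by $\kappa$ sets of diameter at most $r$, where $\kappa$ depends only on $d$ and the norm. If one of these sets contains more than $k$ points of $A$, then all of them have $\epsilon_{\mathbf y}\le r$, and none is counted. The count is therefore at most $k\kappa$, and it is zero for $r\ge D$. So (10) is at most $k\kappa\ln^+(D/\tau)\lesssim\ln N$.

(ii) Let $\Delta$ be the smallest distance between the second coordinates of two entries. Then $0\le H_\tau-H_0\le d\ln^+(\tau/\Delta)$. In both sequences, each second coordinate has conditional density at most $f_U$ given the earlier ones. A union bound gives $\mathbb P(\Delta\le r)\le N^2f_Uc_dr^d$, so

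$$\mathbb P(H_\tau-H_0>s)\le f_Uc_d\,e^{-s}/N,\qquad s>0.$$

Integrating against $2s\,ds$ proves the claim. ∎

### C. Bias for Independent Samples

**Lemma 3.** *Let $q$ be an $L$-Lipschitz density on $S$ with $f_L\le q\le f_U$. If $A$ consists of $a\ge1$ i.i.d. samples from $q$, then $|\mathbb E\hat h_0(A)-h(q)|\lesssim a^{-1/d}$.*

*Proof.* For $a\le k$, the claim follows from $|h(q)|\lesssim1$. Let $a>k$. Let $\mathbf Y$ be the first sample, $\epsilon$ its $k$-th neighbor distance, and $T=\int_{B(\mathbf Y,\epsilon)\cap S}q$.

Given $\mathbf Y$, the variable $T$ is the $k$-th smallest of $a-1$ independent uniform variables on $[0,1]$. Hence $T$ is $\mathrm{Beta}(k,a-k)$ and independent of $\mathbf Y$. In particular, $\mathbb ET=k/a$ and $\mathbb E\ln T=\psi(k)-\psi(a)$. By symmetry among the samples,

$$\mathbb E\hat h_0(A)-h(q)=\mathbb E\left[\ln q(\mathbf Y)-\ln\frac T{c_d\epsilon^d}\right]. \tag{11}$$

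By (d), the arguments of both logarithms lie in $[b,f_U]$, where $b=\alpha'f_L$. With $w(\mathbf y,r)=V(B(\mathbf y,r)\setminus S)$, the expression in brackets therefore has absolute value at most

$$\frac1b\left|q(\mathbf Y)-\frac T{c_d\epsilon^d}\right|\le\frac1b\left(L\epsilon+f_U\frac{w(\mathbf Y,\epsilon)}{c_d\epsilon^d}\right).$$

Put $\rho=(T/(bc_d))^{1/d}$. Then $\epsilon\le\rho\lesssim\epsilon$, and $\rho$ is independent of $\mathbf Y$. Since $w$ is nondecreasing in $r$, the last bound is $\lesssim\rho+w(\mathbf Y,\rho)/\rho^d$. For every fixed $r$, Fubini's theorem and (5) give

$$\mathbb E\,w(\mathbf Y,r)\le f_U\int_{B(\mathbf 0,r)}V(\{\mathbf y\in S:\mathbf y+\mathbf u\notin S\})\,d\mathbf u\lesssim r^{d+1}.$$

Conditioning on $\rho$ shows that the absolute value of (11) is $\lesssim\mathbb E\rho$. By Jensen's inequality, $\mathbb E\rho\lesssim(k/a)^{1/d}$. ∎

### D. Combining the Bounds

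Let $\pi_j=\int_{B_j}\pi$. For the bins with $\pi_j>0$, put $q_j=g(j,\cdot)/\pi_j$, and define $h^*=\sum_j\pi_jh(q_j)$. Each $q_j$ is an average of the densities $p(\mathbf x,\cdot)$ over $\mathbf x\in B_j$. Hence it satisfies the hypotheses of Lemma 3, and $|p(\mathbf x,\mathbf y)-q_j(\mathbf y)|\le L\delta$ for $\mathbf x\in B_j$.

*Fluctuation.* The function $H_\tau$ is symmetric, so Lemmas 1 and 2(i) give

$$\mathbb E[(H_\tau(\mathbf Z)-H_\tau(\mathbf Z'))^2]\lesssim\frac{\ln^2N}{N^2}\,\mathbb EK^2\lesssim\frac mN\ln^2N.$$

Lemma 2(i) and the Efron-Stein inequality give $\operatorname{Var}H_\tau(\mathbf Z')\lesssim\ln^2N/N$. Removing the truncation from both sequences by Lemma 2(ii), we obtain

$$\mathbb E\big[(\hat{\bar h}-\mathbb EH_0(\mathbf Z'))^2\big]\lesssim\frac mN\ln^2N. \tag{12}$$

*Bias of the KL estimates.* Condition on the labels of $\mathbf Z'$, and let $n_j$ be the number of labels equal to $j$. The list $A_j$ then consists of $n_j$ i.i.d. samples from $q_j$. By Lemma 3 and Hölder's inequality, the conditional mean of $H_0(\mathbf Z')$ differs from $\frac1N\sum_jn_jh(q_j)$ by at most a constant times

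$$\frac1N\sum_{j:\,n_j\ge1}n_j^{1-1/d}\le\frac{m^{1/d}n^{1-1/d}}N\le\left(\frac mN\right)^{1/d}.$$

Since $\mathbb En_j=(N-1)\pi_j$ and $|h^*|\lesssim1$, it follows that

$$|\mathbb EH_0(\mathbf Z')-h^*|\lesssim\left(\frac mN\right)^{1/d}+\frac1N\lesssim\left(\frac mN\right)^{1/d}. \tag{13}$$

*Bias from binning.* By (1) and the definition of $q_j$,

$$h^*-\bar h=\int_S\pi(\mathbf x)\int_Sp(\mathbf x,\mathbf y)\ln\frac{p(\mathbf x,\mathbf y)}{q_{j(\mathbf x)}(\mathbf y)}\,d\mathbf y\,d\mathbf x.$$

For probability densities $f$ and $q$, we have $0\le\int f\ln(f/q)\le\int f\,(f/q-1)=\int(f-q)^2/q$. Therefore

$$0\le h^*-\bar h\le V_SL^2\delta^2/f_L. \tag{14}$$

Combining (12), (13) and (14) proves (6), and with it Theorem 1 and Corollary 1. ∎

**Remark 1.** Bounds (12) and (13) hold for every partition, which shows why the diameters must be controlled. Take $S=[0,1]^2$ and $p(\mathbf x,\mathbf y)=1+2(x_2-\frac12)(y_2-\frac12)$, and let the bins be $m$ equal strips of the form $I\times[0,1]$. Then $\pi$ and every $q_j$ are uniform. If $m\ln^2N/N\to0$, the estimator converges in mean square to $h^*=0$, whereas $\bar h<0$.

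## VI. Conclusion

In this paper, we have proved the error bound of Zhao and Lai for the Bin-KL estimator, under their assumptions and with bins of diameter $O(m^{-1/d})$. The dependence of the chain is handled by one coupling, after which only a counting argument and an i.i.d. bias calculation are needed. The bias from binning is an average relative entropy, so it is quadratic in the bin diameter, and this yields the faster rates of Corollary 1. We do not claim that these rates are optimal, and we have not treated unbounded supports or the 2KL estimator of [1].
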